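# The Worst-Case Error of Relaxed Ellipsoidal Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case error of the ellipsoidal SVM (e-SVM) of Momma, Hatano and Nakayama, in the relaxed form that they kernelize and implement. We treat the hard-margin machine, with log-determinant weight $2/3\le r<1$, on unit-norm data in $\mathbb R^n$ that are separable with margin $\gamma$. For $n\ge16$, $m\ge3n$ examples and $\gamma\le1/n$, its worst-case expected error is

$$\Theta\!\left(\frac nm\,\min\left\{n,\ \ln\frac mn,\ \ln\ln\frac1\gamma\right\}\right).$$

SVM attains $O(n/m)$, so e-SVM can lose a full factor of order $n$ to the method it was designed to improve. Such a loss requires exponentially many examples and a doubly exponentially small margin. The lower bound comes from data on which the log-determinant program carries out binary searches for examples that are missing from its sample. The upper bound comes from a rank argument for leave-one-out errors.

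**Keywords:** Ellipsoidal support vector machines, Lower bounds, Leave-one-out error

## 1. Introduction

A linear learner for separable data has to select one point of the version space, the set of classifiers consistent with the sample. The support vector machine (SVM) selects the center of an inscribed ball, while the Bayes point machine aims at the center of mass (Ruján (1997); Herbrich et al. (2001)). Momma et al. (2010) proposed to approach the Bayes point through an inscribed ellipsoid. To obtain a kernel method, they replaced its second-order cone constraints by linear ones. The relaxed program, their Problem 6, is what they call e-SVM. Their experiments show little loss from the relaxation and, on most datasets, a gain over SVM. They give no bound on the generalization error.

The benchmark for such a bound is well understood. With $m$ separable examples in $\mathbb R^n$, SVM has expected error $O(n/m)$ (Vapnik and Chervonenkis (1974)), and it is also optimal with high probability (Bousquet et al. (2020)). No learner improves on this order in the worst case (Ehrenfeucht et al. (1989)).

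Two general arguments apply to e-SVM. Consistency gives expected error $O((n/m)\ln(m/n))$ (Blumer et al. (1989)). Counting the support constraints of a convex program gives $O(n^2/m)$ (Calafiore and Campi (2005)), because e-SVM optimizes a matrix as well as a classifier. Both bounds look wasteful. The first ignores how the classifier is selected, and the second pays for a matrix that plays no part in prediction.

We show that, without a restriction on the margin, the minimum of these two bounds is the true worst-case rate of hard-margin e-SVM. The closest earlier lower bounds show that *some* consistent halfspace can have error $\Omega((n/m)\ln(m/n))$ (Zhivotovskiy and Hanneke (2018); Kontorovich and Larsen (2026)). There, an adversary inspects the sample and chooses a halfspace that errs on missing points. We also collect error from missing points, but no such choice is available to us. The bad classifier must be the unique optimum of a fixed convex program.

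We also determine the role of the margin $\gamma$ when $\gamma\le1/n$. General margin bounds are polynomial in $1/\gamma$ (Larsen and Schalburg (2025)), and in this range they do not improve on $O(n^2/m)$. We prove a bound of order $(n/m)\ln\ln(1/\gamma)$, and our construction shows that the double logarithm is necessary.

Section 2 states the program and its optimality conditions. Section 3 constructs the hard distributions. Section 4 gives the matching upper bound. Section 5 concludes, and the proofs of the theorems are in Appendix A.

**Notation:** Examples are pairs $(x,y)$ with $x\in\mathbb R^n$, $\|x\|=1$ and $y\in\{-1,1\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $|A|$ is the determinant of a matrix $A$. A classifier $(w,b)$ errs on $(x,y)$ if $y(x^Tw+b)\le0$. A sample or distribution has margin $\gamma\in(0,1]$ if some $(w^*,b^*)$ with $\|w^*\|\le1$ satisfies $y(x^Tw^*+b^*)\ge\gamma$ on its support.

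## 2. Hard-margin e-SVM formulation

Take Problem 6 of Momma et al. (2010), set the slack variables to zero, and divide the objective by $-r$. With $\mu=(1-r)/r$, the program becomes

$$
\begin{aligned}
\max_{B\succ0,\ w,\ b}\quad&F(B)=\ln|B|-\mu\operatorname{tr}B\\
\text{s.t.}\quad&x_i^TBx_i\le y_i(x_i^Tw+b)\ \text{ for all }i,\qquad\|w\|\le1.
\end{aligned}\tag{1}
$$

From now on, e-SVM means the classifier $(w,b)$ given by (1). We assume throughout that $2/3\le r<1$, that is, $0<\mu\le1/2$. The original hard-margin experiments use $r=1-10^{-6}$. If only one label $y$ occurs in the sample, we take the optimal solution $B=I/\mu$, $w=0$, $b=y/\mu$.

### 2.1 Optimality conditions

Suppose that the sample contains both labels and has margin $\gamma$. Feasibility forces $|b|\le1$, and $F$ has compact superlevel sets, so an optimum exists. Slater's condition holds. The optima are therefore characterized by feasibility, complementary slackness and multipliers $\alpha_i,\lambda\ge0$ with

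$$
B^{-1}=\mu I+\sum_i\alpha_ix_ix_i^T,\qquad
\lambda w=\sum_i\alpha_iy_ix_i,\qquad
\sum_i\alpha_iy_i=0.\tag{2}
$$

Put $s_i=y_i(x_i^Tw+b)$ and call $c_i=\alpha_is_i$ the *weight* of example $i$. By (2) and complementary slackness, $\sum_ic_i$ equals both $\lambda\|w\|^2=\lambda$ and $n-\mu\operatorname{tr}B$.

The values $s_i$ of two oppositely labeled examples sum to at most $2$. Hence $B$ has an eigenvalue at most $1$. Since also $\mu B\preceq I$,

$$
\sum_ic_i=\lambda\in[1/2,\,n],\qquad\|w\|=1.\tag{3}
$$

The optimum is unique. Strict concavity determines $B$. The optimal vectors $w$ form a convex subset of the unit sphere, which determines $w$. Any constraint with $\alpha_i>0$ then determines $b$.

Taking the inner product of the second equation in (2) with $w^*$, and using the third, gives $\sum_i\alpha_i\le n/\gamma$. The first equation then gives $B\succeq\frac{\gamma}{n+1}I$, so

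$$
\frac{\gamma}{n+1}\le s_i\le2.\tag{4}
$$

The bound on the multipliers also shows that the original soft-margin program has the same solution as (1) when all its slack penalties are at least $n/\gamma$.

### 2.2 Worst-case error

Let $\mathrm{Err}(n,m,\gamma)$ be the supremum, over distributions in dimension $n$ with margin $\gamma$, of the expected error of e-SVM trained on $m$ independent examples. As usual, the distribution may depend on $m$.

## 3. Lower bound

We build a block of dimension $5L+1$ that contains $L$ binary trees of depth $L$. Every node carries a rare example, called a *query*. The other examples of the block, called *anchors*, are frequent enough to appear in the sample.

In each tree, the optimum follows a path that turns one way at a query present in the sample and the other way at an absent one. It misclassifies every absent query on this path. A tree needs only $O(1)$ coordinates of $w$, because each of its levels is controlled through a separate off-diagonal entry of $B$. A block of dimension $O(L)$ can therefore produce order $L^2$ errors.

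### 3.1 Preliminaries

Fix an integer $L\ge1$ and a sufficiently large absolute constant $C_0$. Set

$$
\delta=2^{-C_0L},\qquad\delta_j=\delta^{3^{j-1}}\ \ (1\le j\le L),\qquad
\kappa=\delta_L,\qquad\epsilon=\kappa^8,\qquad\eta=16^{-L-1}.
$$

We identify an affine function $h(t)$ of one real variable with its coefficient vector in $\mathbb R^2$. The maximum norm of this vector is $\|h\|_\infty$.

A *node* is a binary string $\nu$ of length less than $L$. Its *level* is its length plus one. A *leaf* is a binary string of length $L$. We write $\sigma|j$ for the prefix of $\sigma$ of level $j$, that is, of length $j-1$. For a node $\nu$ of level $j$, define

$$
t_\nu=\sum_{i<j}\nu_i4^{-i},\qquad q_\nu(t)=2-3\cdot4^j(t-t_\nu).
$$

Then $t_\nu\in[0,1/3]$, $q_\nu(t_\nu)=2$ and $\|q_\nu\|_\infty\le3\cdot4^L$. For a node $\nu'$, summing a geometric series gives

$$
q_\nu(t_{\nu'})\in
\begin{cases}
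[1,2]&\text{if $\nu'$ begins with }\nu0,\\
[-2,-1]&\text{if $\nu'$ begins with }\nu1.
\end{cases}\tag{5}
$$

To each string $\sigma$ of length at most $L$, we attach an affine function $h_\sigma$, a linear functional $G_\sigma$ and a number $\psi_\sigma$:

$$
h_\sigma=\sum_j\sigma_j\delta_jq_{\sigma|j},\qquad
G_\sigma(h)=\sum_j\sigma_j4^{-j}h(t_{\sigma|j}),\qquad
\psi_\sigma=\sum_j\sigma_j\delta_j\big(G_{\sigma|j}(q_{\sigma|j})+4^{-j}\big).
$$

The sums run over the positions of $\sigma$. Finally, for a node $\nu$ of level $j$, let

$$
\ell_\nu(h)=1-\tfrac12\,4^{-j}\delta_j+\frac{(h-h_{\nu1})(t_\nu)}{\delta_j}.
$$

Up to scaling, $h_\sigma$ will be the part of the classifier that belongs to a tree whose path ends at $\sigma$, and $\ell_\nu$ will be its output on query $\nu$. The present queries on the path push this part with total force close to $G_\sigma$. The anchors balance that force through a convex cost with value $\psi_\sigma$ and a corner at $h_\sigma$.

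### 3.2 Construction

**Patterns.** Let $e_1,\dots,e_{3L}$ be the standard basis of $\mathbb R^{3L}$. Write $H=(h^1,\dots,h^L)\in\mathbb R^{2L}$, with one affine function per tree. A *pattern* is a pair $(u,\ell)$ of a unit vector $u\in\mathbb R^{3L}$ and an affine function $\ell(H)=a^TH+a_0$. We use the following patterns.

- **Queries.** For each tree $g\in\{1,\dots,L\}$ and node $\nu$ of level $j$, take $(u_{gj},\ell_\nu(h^g))$, where $u_{gj}=(e_g+e_{L+j})/\sqrt2$.
- **Anchors of type 1.** For each $k\le2L$, take $(\pm e_k,1)$.
- **Anchors of type 2.** For each tree $g$, each leaf $\sigma$ and each of the four signed coordinate functionals $\chi$ on $\mathbb R^2$, take
$$\big(\pm e_{2L+g},\ \ 1-\psi_\sigma-(G_\sigma+\eta\chi)(h^g-h_\sigma)\big).$$

**One block.** The block lies in $\mathbb R^{3L}\times\mathbb R^{2L}\times\mathbb R$. A pattern gives the point

$$
x=\hat x/\|\hat x\|,\qquad\hat x=(u,\ \epsilon^2a,\ \epsilon^3a_0).
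$$

We add **anchors of type 3**, the points $(0,\pm f_k,1)/\sqrt2$, where $f_1,\dots,f_{2L}$ is the standard basis of $\mathbb R^{2L}$. All points of the block have label $+1$. There are fewer than $L2^L$ queries, all distinct, and at most $12L2^L$ anchors.

**The distribution.** Suppose that $n\ge5L+3$ and $m\ge4^Ln$. Place $Q=\lfloor(n-2)/(5L+1)\rfloor$ copies of the block in mutually orthogonal subspaces of $\mathbb R^n$. Set

$$
\gamma_0=\epsilon^3/4,\qquad\rho_0=\tfrac14\sqrt{\gamma_0/n},\qquad\tau=\epsilon^4\rho_0.
$$

In a further orthogonal plane, place four *guards*. These are the points $(\pm\sqrt{1-\tau^2},\tau)$ with label $+1$ and their negatives with label $-1$. Their purpose is to keep the bias small.

The distribution $\mathcal D$ gives each query probability $1/(4m)$ and each anchor probability $1/(12n2^L)$. Each of these two groups has total mass at most $1/4$. The guards share the remaining mass equally.

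### 3.3 Analysis

Given a sample, define a leaf $\sigma^g$ for each tree $g$ of a block, one bit at a time. Set $\sigma^g_j=1$ if the query of tree $g$ at node $\sigma^g|j$ is in the sample, and $\sigma^g_j=0$ otherwise. The absent queries met along these paths are called *marked*.

We show that, if the sample contains the guards and all anchors of a block, then e-SVM strictly misclassifies every marked query of that block. This leads to the following theorem.

**Theorem 1** *There is an absolute constant $L_0$ with the following property. Let $L\ge L_0$, $n\ge5L+3$ and $m\ge4^Ln$. Then $\mathcal D$ has margin $2^{-16C_0L3^L}/\sqrt n$. With probability at least $1/7$ over $m$ independent examples, the error of e-SVM is at least*

$$\frac{nL}{448\,m},$$

*simultaneously for all $r\in[2/3,1)$.*

In particular, tuning $r$ within this range does not avoid the bound. Taking $L$ proportional to $n$ gives error $\Omega(n^2/m)$, on a distribution where SVM has expected error $O(n/m)$.

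## 4. Upper bound

Example $i$ is a *leave-one-out error* if e-SVM, trained on the other examples, errs on it. By (3), only $O(n)$ examples have weight above any fixed positive constant. The difficulty is therefore with examples of small weight, which may number order $n^2$.

We show that, for small $\pi$, only $O(n)$ leave-one-out errors have weights in the band $[\pi^{3/2},\pi]$. We also show that a leave-one-out error has weight $\Omega(\gamma^2/n^2)$. A doubly logarithmic number of bands thus covers all of them.

**Theorem 2** *On a sample of at least two examples with margin $\gamma$, the number of leave-one-out errors of e-SVM is at most*

$$
2+\min\left\{\frac{(n+1)(n+2)}2,\ \ 2^{24}n+8(n+1)\left\lceil\log_{3/2}\log_2\frac{16(n+1)}\gamma\right\rceil\right\}.
$$

The first term of the minimum is the standard count of support constraints. The second term is the new bound. Together with Theorem 1, it determines the worst-case rate.

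**Corollary 3** *For $2/3\le r<1$, $n\ge16$, $m\ge3n$ and $0<\gamma\le1/n$,*

$$
\mathrm{Err}(n,m,\gamma)=\Theta\!\left(\frac nm\min\left\{n,\ \ln\frac mn,\ \ln\ln\frac1\gamma\right\}\right),
$$

*where the implied constants are absolute.*

Taking the supremum over $\gamma>0$ gives two regimes. For $3n\le m\le ne^n$, the rate is $(n/m)\ln(m/n)$, which is that of the worst consistent linear learner. For $m\ge ne^n$, it is $n^2/m$.

## 5. Conclusion

We have determined the worst-case expected error of hard-margin relaxed e-SVM, up to absolute constants, in the range of Corollary 3. Its auxiliary matrix has a statistical cost that can reach a factor of order $n$ relative to SVM. The same corollary limits this factor to $O(\ln\ln(1/\gamma))$, so the lower bound is compatible with the good results reported on benchmark data. The constants have not been optimized. We make no claim here about the unrelaxed cone program or about small slack penalties.

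## Appendix A. Proofs

We use two elementary facts. First, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (the Hadamard–Fischer inequality). Second, the function $\varphi(t)=t-1-\ln t$ satisfies

$$
\varphi(t)\ge\frac{(t-1)^2}3\quad(0<t\le3/2),\qquad\varphi(t)>\frac t{20}\quad(t\ge3/2).\tag{6}
$$

For the first inequality, the difference vanishes at $1$ and has derivative $(t-1)(1/t-2/3)$. For the second, $\varphi(t)/t$ increases for $t>1$ and exceeds $0.06$ at $3/2$.

We begin with four lemmas for Theorem 1. In them, $O_L(t)$ denotes a scalar, vector or matrix of norm at most $2^{CL}t$, where $C$ is an absolute constant independent of $C_0$. Only finitely many such constants occur. One choice of $C_0$ therefore makes every $O_L(\delta)$ term below as small a fraction of $\eta$ as is needed. Note that $\delta_j\le\delta_i^3$ for $j>i$.

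**Lemma 1** *Let $\nu$ be a node of level $j$ and let $\sigma$ be a leaf.*

*(a) If $\sigma$ begins with $\nu1$, then $\ell_\nu(h_\sigma)=1-\frac12 4^{-j}\delta_j+O_L(\delta_j^2)$.*

*(b) If $\sigma$ begins with $\nu0$, then $\ell_\nu(h_\sigma)\in[-2,-1/2]$.*

*(c) Otherwise, $\ell_\nu(h_\sigma)\ge2$.*

**Proof** In case (a), $h_\sigma-h_{\nu1}=O_L(\delta_j^3)$. In case (b), $h_\sigma-h_{\nu1}=-\delta_jq_\nu+O_L(\delta_j^3)$, so $\ell_\nu(h_\sigma)=-1+O_L(\delta)$.

In case (c), let $i<j$ be the first position at which $\sigma$ and $\nu$ differ. By (5),

$$
(h_\sigma-h_{\nu1})(t_\nu)=(\sigma_i-\nu_i)\,\delta_i\,q_{\sigma|i}(t_\nu)+O_L(\delta_i^3)\ge\delta_i/2.
$$

Hence $\ell_\nu(h_\sigma)\ge\delta_i/(2\delta_j)\ge2$. ■

**Lemma 2** *For all leaves $\sigma$ and $\sigma'$,*

$$
\psi_{\sigma'}\ge\psi_\sigma+G_\sigma(h_{\sigma'}-h_\sigma)+\eta\|h_{\sigma'}-h_\sigma\|_\infty.
$$

**Proof** Assume that $\sigma\ne\sigma'$, and let $i$ be the first position at which they differ. Put $\nu=\sigma|i$ and $s=\sigma'_i-\sigma_i=1-2\sigma_i\in\{-1,1\}$. Then

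$$
h_{\sigma'}-h_\sigma=s\delta_iq_\nu+O_L(\delta_i^3),\qquad
\psi_{\sigma'}-\psi_\sigma=s\delta_i\big(G_\nu(q_\nu)+4^{-i}\big)+O_L(\delta_i^3).
$$

By (5), we have $G_\sigma(q_\nu)=G_\nu(q_\nu)+2\sigma_i4^{-i}+z$ with $|z|\le2\sum_{j>i}4^{-j}\le\frac23 4^{-i}$. Therefore

$$
\psi_{\sigma'}-\psi_\sigma-G_\sigma(h_{\sigma'}-h_\sigma)
=\delta_i(4^{-i}-sz)+O_L(\delta_i^3)
\ge\tfrac13 4^{-i}\delta_i-O_L(\delta_i^3).
$$

On the other hand, $\eta\|h_{\sigma'}-h_\sigma\|_\infty\le\frac3{16}4^{-L}\delta_i+O_L(\delta_i^3)$. The claim follows because $3/16<1/3$. ■

For the next two lemmas, fix a subset $T$ of one block that contains all its anchors. Call a pattern *present* if its point belongs to $T$. Let $\sigma^1,\dots,\sigma^L$ be the resulting leaves, and put $H^*=(h_{\sigma^1},\dots,h_{\sigma^L})$. The following lemma builds an optimality certificate from a maximum-determinant matrix completion, a device that goes back to Dempster (1972).

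**Lemma 3** *There is a symmetric $3L\times3L$ matrix $A^*=I+O_L(\delta)$ with the following properties.*

*(i) Every present pattern satisfies $u^TA^*u\le\ell(H^*)$.*

*(ii) Suppose that $A\succ0$, $p\in\mathbb R^{3L}$, $H\in\mathbb R^{2L}$, $\theta\le1$ and $\zeta\ge0$ satisfy*

$$
u^TAu\le u^Tp+a^TH+a_0\theta+\zeta\tag{7}
$$

*for every present pattern. Put $v=(v^1,\dots,v^L)=H-\theta H^*$ and*

$$R=(1-\theta)+\|p\|_1+\sum_g\|v^g\|_\infty.$$

*Then $\ln|A|\le\ln|A^*|-\eta R/2+O_L(\zeta)$. Moreover, every marked query satisfies*

$$u^Tp+a^TH+a_0\theta\le-1/2+2R/\kappa.$$

**Proof** *The completion.* Let $\mathcal E=\{(g,j):\sigma^g_j=1\}$. Prescribe the following entries of a symmetric matrix:

$$
A_{kk}=1\ \ (k\le2L),\qquad A_{2L+g,2L+g}=1-\psi_{\sigma^g},\qquad
A_{g,L+j}=\ell_{\sigma^g|j}(h_{\sigma^g})-1\ \ ((g,j)\in\mathcal E).
$$

By Lemma 1(a), filling the other entries with zeros gives a matrix $A^0=I+O_L(\delta)\succ0$. The positive semidefinite completions form a compact set. Let $A^*$ maximize the determinant over this set.

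Then $A^*\succ0$, and $P=(A^*)^{-1}$ vanishes at every unprescribed entry, by first-order optimality. Since $A^*$ and $A^0$ have the same trace,

$$
\operatorname{tr}A^*-3L-\ln|A^*|\le\operatorname{tr}A^0-3L-\ln|A^0|=O_L(\delta^2).
$$

The left side is the sum of $\varphi$ over the eigenvalues of $A^*$. By (6), both $A^*$ and $P$ equal $I+O_L(\delta)$.

Property (i) holds with equality for anchors of type 1 and for present queries on the paths. For anchors of type 2 it follows from Lemma 2. For queries off the paths it follows from Lemma 1(c).

*The multipliers.* Fix $j$ and let $\mathcal E_j=\{g:(g,j)\in\mathcal E\}$. Column $L+j$ of $P$ is supported on $\mathcal E_j\cup\{L+j\}$. For $g\in\mathcal E_j$, the equation $(A^*P)_{g,L+j}=0$ and Lemma 1(a) give

$$
\sum_{g'\in\mathcal E_j}A^*_{gg'}P_{g',L+j}
=-A^*_{g,L+j}P_{L+j,L+j}
=\delta_j\big(\tfrac12 4^{-j}+O_L(\delta)\big).
$$

The matrix of this linear system is $I+O_L(\delta)$. Consequently,

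$$
\omega_{gj}:=2P_{g,L+j}=\delta_j\big(4^{-j}+O_L(\delta)\big)>0.\tag{8}
$$

The error in (8) is small relative to $\delta_j$, although the levels have very different scales. We can now write

$$
P=\sum_{(g,j)\in\mathcal E}\omega_{gj}u_{gj}u_{gj}^T+\sum_{k=1}^{3L}\beta_ke_ke_k^T,\qquad\beta_k=1+O_L(\delta).\tag{9}
$$

*Property (ii).* For each pattern, $a^TH+a_0\theta=\theta\ell(H^*)+a^Tv$. Apply (7) to the anchors of type 1, the anchors of type 2 with leaf $\sigma^g$, and the present queries on the paths. Choosing the most restrictive signs and functionals $\chi$ gives

$$
\begin{aligned}
A_{kk}&\le\theta A^*_{kk}-|p_k|+\zeta&&(k\le2L),\\
A_{kk}&\le\theta A^*_{kk}-|p_k|-G_{\sigma^g}(v^g)-\eta\|v^g\|_\infty+\zeta&&(k=2L+g),\\
u_{gj}^TAu_{gj}&\le\theta u_{gj}^TA^*u_{gj}+\|p\|_1+v^g(t_{\sigma^g|j})/\delta_j+\zeta&&((g,j)\in\mathcal E).
\end{aligned}
$$

Sum these inequalities with the positive coefficients in (9). By (8),

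$$
\sum_{j:(g,j)\in\mathcal E}\frac{\omega_{gj}}{\delta_j}\,v^g(t_{\sigma^g|j})=G_{\sigma^g}(v^g)+O_L(\delta)\|v^g\|_\infty.
$$

The terms $G_{\sigma^g}(v^g)$ thus cancel up to $O_L(\delta)\|v^g\|_\infty$. Since $\operatorname{tr}(PA^*)=3L$ and $\sum\omega_{gj}=O_L(\delta)$, we obtain

$$
\operatorname{tr}(PA)\le3L\theta-\tfrac12\|p\|_1-\tfrac\eta2\sum_g\|v^g\|_\infty+O_L(\zeta).
$$

Concavity gives $\ln|A|-\ln|A^*|\le\operatorname{tr}(PA)-3L$, which proves the determinant bound.

Finally, a marked query of tree $g$ has $\ell(H^*)\in[-2,-1/2]$ by Lemma 1(b). Hence

$$
u^Tp+\theta\ell(H^*)+a^Tv\le\|p\|_1-\tfrac12+2(1-\theta)+2\|v^g\|_\infty/\kappa\le-\tfrac12+2R/\kappa.
$$

■

**Lemma 4** *Fix $\mu'\in(0,1]$ and a number $b$ with $|b|\le\epsilon^4$. Consider the program*

$$
\max_{B\succ0,\ \|w\|\le1}\ \ln|B|-\mu'\operatorname{tr}B\quad\text{s.t.}\quad x^TBx\le x^Tw+b\quad(x\in T).\tag{10}
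$$

*Every optimal solution satisfies $x^Tw+b<0$ at every marked query.*

**Proof** For a pattern, write $\hat x=(u,z)$ with $z=(\epsilon^2a,\epsilon^3a_0)$. Both $a$ and $a_0$ are $O_L(1/\kappa)$, so

$$
\|z\|^2=\epsilon^3\,O_L(\kappa^6),\qquad1\le\|\hat x\|\le1+\kappa^3.\tag{11}
$$

Index the last $2L+1$ coordinates by $1,\dots,2L,0$. Let $Y^*$ maximize $\ln|Y|-\mu'\operatorname{tr}Y$ over positive diagonal matrices on these coordinates, subject to $Y_{kk}+Y_{00}\le\sqrt2$ for $1\le k\le2L$. Let $\Gamma$ be the maximum, and put

$$V=3L\ln(\epsilon^3)+\ln|A^*|+\Gamma.$$

*A feasible solution of value close to $V$.* Take

$$
B=(1-\kappa^2)\operatorname{diag}(\epsilon^3A^*,Y^*),\qquad
w=\hat w/\|\hat w\|,\qquad\hat w=(0,\epsilon H^*,1).
$$

Here $\|\hat w\|\le1+\kappa^3$. For a present pattern, put $X=u^TA^*u\in[1/2,2]$. By (11) and Lemma 3(i),

$$
x^TBx\le\epsilon^3\big((1-\kappa^2)X+O_L(\kappa^6)\big)
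\le\epsilon^3\left(\frac X{(1+\kappa^3)^2}-\epsilon\right)\le x^Tw+b.
$$

For an anchor of type 3,

$$
x^TBx\le\frac{1-\kappa^2}{\sqrt2}\le\frac{1-\epsilon}{\sqrt2(1+\kappa^3)}-\epsilon^4\le x^Tw+b.
$$

The solution is therefore feasible, and its value is at least $V-O_L(\kappa^2)$.

*An upper bound for every feasible solution.* Let $(B,w)$ be feasible. Write $w=(\epsilon^3p,\epsilon H,\theta)$, so that $\theta\le1$. Let $\epsilon^3\tilde A$ and $Y$ be the diagonal blocks of $B$, of sizes $3L$ and $2L+1$.

Adding the two constraints of type 3 for $f_k$ gives

$$Y_{kk}+Y_{00}\le\sqrt2\,\theta+2b\le\sqrt2(1+\kappa^3).$$

Thus $\operatorname{tr}Y=O_L(1)$. The diagonal of $Y$, divided by $1+\kappa^3$, is admissible in the definition of $\Gamma$. By the Hadamard–Fischer inequality,

$$
\ln|Y|-\mu'\operatorname{tr}Y\le\Gamma+O_L(\kappa^3).\tag{12}
$$

Now consider a present pattern. Apply the Cauchy–Schwarz and arithmetic–geometric mean inequalities to the cross term in $\hat x^TB\hat x$. Together with (11), they give

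$$
\hat x^TB\hat x\ge(1-\kappa^3)\epsilon^3u^T\tilde Au-\kappa^{-3}z^TYz
\ge\epsilon^3\big((1-\kappa^3)u^T\tilde Au-O_L(\kappa^3)\big).
$$

Feasibility gives

$$
\frac{\hat x^TB\hat x}{\|\hat x\|}\le\hat x^Tw+b\|\hat x\|\le\epsilon^3\big(u^Tp+a^TH+a_0\theta+2\epsilon\big).
$$

Hence (7) holds with $A=\frac{1-\kappa^3}{1+\kappa^3}\tilde A$ and $\zeta=O_L(\kappa^3)$. Combining $|B|\le|\epsilon^3\tilde A|\,|Y|$ with (12) and Lemma 3(ii), we get

$$
\ln|B|-\mu'\operatorname{tr}B\le V-\eta R/2+O_L(\kappa^3).
$$

An optimal solution has value at least $V-O_L(\kappa^2)$, so it has $R=O_L(\kappa^2)$. At a marked query, Lemma 3(ii) now yields

$$
\|\hat x\|(x^Tw+b)\le\epsilon^3\big(-\tfrac12+O_L(\kappa)+2\epsilon\big)<0.
$$

■

### Proof of Theorem 1

**Proof** *Margin.* Let $H^\circ$ consist of $L$ copies of the constant function $1$. Every pattern has $\ell(H^\circ)\ge1/2$. Indeed, the value is $1$ for anchors of type 1, at least $1-1/3-\eta-O_L(\delta)$ for anchors of type 2, and at least $(1-O_L(\delta))/\delta_j$ for queries of level $j$.

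Let $w^\circ$ be the unit vector in direction $(0,\epsilon H^\circ,1)$. Then $x^Tw^\circ\ge\gamma_0$ for all points of the block, including anchors of type 3.

Let $w^*$ have component $w^\circ/\sqrt{2Q}$ in each block and $(0,1/\sqrt2)$ in the plane of the guards. With $b^*=0$, this unit vector gives margin

$$
\min\left\{\frac{\gamma_0}{\sqrt{2Q}},\frac\tau{\sqrt2}\right\}\ge\frac{\epsilon^6}{\sqrt n}=\frac{2^{-16C_0L3^L}}{\sqrt n}.
$$

*Reduction to one block.* Suppose that the sample contains all four guards and all anchors of a given block. Let $(B,w,b)$ solve (1). The guard constraints give $|b|\le x^Tw$ for both positive guards $x$. Averaging these inequalities gives $|b|\le\tau$.

By (2), $B$ is block diagonal. Let $B'$ and $w'$ be the components of $B$ and $w$ in the given block, and put $\rho=\|w'\|$. Take the inner product of the second equation in (2) with the copy of $w^\circ$ in this block. This shows that the multipliers of the block sum to at most $n\rho/\gamma_0$. For any sampled point $x$ of the block, we therefore have

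$$
(\mu+n\rho/\gamma_0)^{-1}\le x^TB'x\le\rho+\tau.
$$

If $\rho\le\rho_0$, this would imply

$$1\le2\rho_0(\mu+n\rho_0/\gamma_0)=2\rho_0\mu+1/8<1.$$

Hence $\rho>\rho_0$, and $|b|/\rho\le\epsilon^4$.

The pair $(B'/\rho,w'/\rho)$ is optimal for (10) with parameter $\mu\rho$ and bias $b/\rho$. Otherwise, we could multiply a better pair by $\rho$ and substitute it into this block, improving (1). By Lemma 4, e-SVM misclassifies every marked query of the block. This conclusion holds for every admissible $r$.

*Sampling.* Call a block *good* if the sample contains its anchors and the four guards. Since $m\ge4^Ln$, a given block fails to be good with probability at most

$$
12L2^Le^{-2^L/12}+4e^{-m/8}\le1/4,
$$

provided that $L_0$ is large enough.

Fix a block, a tree and a node $\nu$ of level $j$. Whether the path reaches $\nu$ is determined by the positions in the sample of its $j-1$ ancestor queries. Conditional on these positions, each remaining draw equals the query at $\nu$ with probability

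$$\frac{1/(4m)}{1-(j-1)/(4m)}\le\frac1{2m}.$$

Thus the query that the path meets at level $j$ is marked with probability at least $1/2$.

Let $Z$ be the number of marked queries in good blocks. There are $QL^2$ triples of a block, a tree and a level. Each contributes one to $Z$ with probability at least $1/2-1/4$. Hence $\mathbf EZ\ge QL^2/4$ and $Z\le QL^2$, which imply

$$\Pr(Z\ge QL^2/8)\ge1/7.$$

The error is at least $Z/(4m)$. For $L_0\ge3$ we have $QL\ge(n-2)/12\ge n/14$, and the theorem follows. ■

We next prepare the proof of Theorem 2. Fix a sample with both labels and margin $\gamma$, its solution $(B,w,b)$, and multipliers as in (2). Let $J$ be the set of leave-one-out errors whose deletion leaves both labels in the sample.

If $\alpha_i=0$, the optimality conditions remain valid after deleting example $i$. By uniqueness, every $i\in J$ therefore has $c_i>0$.

From here on, $j$ ranges over examples with $c_j>0$. For these, $u_j=B^{1/2}x_j/\sqrt{s_j}$ is a unit vector, and (2) gives

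$$
\sum_jc_ju_ju_j^T=I-\mu B.\tag{13}
$$

The next lemma measures the effect of deleting a constraint by its weight, in the spirit of the deletion step of Vaidya (1996).

**Lemma 5** *Let $i\in J$ have $c_i\le1/20$. There are a classifier $(w^i,b^i)$ and a symmetric matrix $\Delta^i$ such that the numbers*

$$
d^i_j=\frac{y_j\big(x_j^T(w^i-w)+b^i-b\big)}{s_j},\qquad\xi^i_j=d^i_j-u_j^T\Delta^iu_j
$$

*satisfy*

$$
d^i_i=-1,\qquad\xi^i_j\ge0\ \ (j\ne i),\qquad
\sum_{j\ne i}c_j\xi^i_j\le\tfrac32c_i,\qquad
\|\Delta^i\|_F\le3\sqrt{c_i}.
$$

*Moreover, $c_i\ge\big(\gamma/(16(n+1))\big)^2$.*

**Proof** Consider the segment from the solution for the full sample to the solution without example $i$. It contains a point $(B^i,w^i,b^i)$ with $x_i^Tw^i+b^i=0$. This point satisfies all the other constraints, and $F(B^i)\ge F(B)$ by concavity.

Put $\Delta^i=B^{-1/2}B^iB^{-1/2}-I$, and omit the superscripts on $\Delta,d,\xi$. Then $d_i=-1$, and feasibility gives $\xi_j\ge0$ for $j\ne i$.

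The inequality $F(B^i)\ge F(B)$ reads $\ln|I+\Delta|\ge\mu\operatorname{tr}(B\Delta)$. By (13),

$$
\operatorname{tr}\Delta-\ln|I+\Delta|\le\sum_jc_ju_j^T\Delta u_j=\sum_jc_jd_j-\sum_jc_j\xi_j.
$$

By (2), (3) and $\|w^i\|\le1$,

$$
\sum_jc_jd_j=\lambda w^T(w^i-w)\le-\tfrac14\|w^i-w\|^2.
$$

Let $t$ be the largest eigenvalue of $I+\Delta$. Since $-\xi_i=1+u_i^T\Delta u_i\le t$, we obtain

$$
\big(\operatorname{tr}\Delta-\ln|I+\Delta|\big)+\sum_{j\ne i}c_j\xi_j+\tfrac14\|w^i-w\|^2\le c_it.\tag{14}
$$

The term in parentheses is the sum of $\varphi$ over the eigenvalues of $I+\Delta$. Thus $\varphi(t)\le t/20$, and (6) forces $t\le3/2$. Using (6) again in (14),

$$
\tfrac13\|\Delta\|_F^2+\sum_{j\ne i}c_j\xi_j+\tfrac14\|w^i-w\|^2\le\tfrac32c_i.
$$

This proves the bounds on $\xi$ and $\Delta$, and also gives $\|w^i-w\|\le3\sqrt{c_i}$.

It remains to bound $c_i$ from below. The estimates just proved give

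$$\sum_jc_j|d_j|\le\tfrac52c_i+3\lambda\sqrt{c_i}.$$

Since $\sum_jc_j=\lambda\ge1/2$, some $j$ has $|d_j|\le5c_i+3\sqrt{c_i}\le5\sqrt{c_i}$. For this $j$, (4) yields

$$|b^i-b|\le s_j|d_j|+\|w^i-w\|\le13\sqrt{c_i}.$$

As $d_i=-1$, we conclude that

$$\frac\gamma{n+1}\le s_i\le\|w^i-w\|+|b^i-b|\le16\sqrt{c_i}.$$

■

The last lemma uses the familiar principle that a matrix close to the identity has large rank (see Alon (2009)).

**Lemma 6** *For $0<\pi\le2^{-24}$, at most $8(n+1)$ indices $i\in J$ satisfy $\pi^{3/2}\le c_i\le\pi$.*

**Proof** Suppose that there are $k$ such indices. Define two $k\times k$ matrices, indexed by them, by

$$
M_{ij}=\frac{c_j}{c_i}\,d^i_j,\qquad
N_{ij}=\frac{c_j}{c_i}\,u_j^T\Delta^iu_j.
$$

The entry $M_{ij}$ is the inner product of $(w^i-w,b^i-b)/c_i$ with $c_jy_j(x_j,1)/s_j$. Thus $M$ has rank at most $n+1$.

The entry $N_{ij}$ is the Frobenius inner product of $\Delta^i/c_i$ with $c_ju_ju_j^T$. These have norms at most $3\pi^{-3/4}$ and $\pi$, and the product of these bounds is less than $1/16$. Hence $|N_{ii}|\le1/16$, and $N=UW^T$ for matrices with $\|U\|_F\|W\|_F\le k/16$.

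Let $\Pi$ be the orthogonal projection onto the kernel of $M$, so that $\operatorname{tr}\Pi\ge k-n-1$. We have $M_{ii}=-1$, and $M_{ij}=c_j\xi^i_j/c_i+N_{ij}$ for $j\ne i$. Expanding $\operatorname{tr}(M\Pi)=0$ therefore gives

$$
\operatorname{tr}\Pi=\sum_{i\ne j}\frac{c_j\xi^i_j}{c_i}\,\Pi_{ij}+\operatorname{tr}(N\Pi)-\sum_iN_{ii}\Pi_{ii}.
$$

For $i\ne j$, we have $\Pi_{ij}^2\le\Pi_{ii}-\Pi_{ii}^2\le1/4$. By Lemma 5, the first sum is thus at most $3k/4$. Next, $|\operatorname{tr}(N\Pi)|\le\|U\|_F\|W\|_F\le k/16$. The last sum also has absolute value at most $k/16$.

Consequently $k-n-1\le7k/8$, which is the claim. ■

### Proof of Theorem 2

**Proof** A sample with only one label has no leave-one-out errors. Otherwise, at most two examples are the sole representatives of their labels, so it suffices to bound $|J|$.

The triples $(x_ix_i^T,y_ix_i,y_i)$ lie in a space of dimension $(n+1)(n+2)/2$. By Carathéodory's theorem for cones, the multipliers in (2) can be supported on at most this many active constraints. Every index in $J$ belongs to that support. This proves the first bound.

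For the second, (3) shows that at most $2^{24}n$ indices have $c_i>2^{-24}$. Put

$$X=\frac{16(n+1)}\gamma,\qquad K=\lceil\log_{3/2}\log_2X\rceil,\qquad\pi_k=2^{-24(3/2)^k}.$$

By Lemma 5, every other index in $J$ has $c_i\ge X^{-2}\ge\pi_K$. Its weight therefore lies in one of the $K$ bands $[\pi_{k+1},\pi_k]$ with $0\le k<K$. Lemma 6 bounds the number of indices in each band by $8(n+1)$. ■

### Proof of Corollary 3

**Proof** Put $\Lambda=\min\{n,\ln(m/n),\ln\ln(1/\gamma)\}$. The assumptions give $\Lambda\ge1$.

*Upper bound.* By exchangeability, the expected error with $m$ examples equals the expected number of leave-one-out errors among $m+1$ examples, divided by $m+1$. Since $n\le1/\gamma$, Theorem 2 gives

$$\mathrm{Err}(n,m,\gamma)=O\!\left(\frac nm\min\left\{n,\ln\ln\frac1\gamma\right\}\right).$$

Every consistent learner that outputs a halfspace in $\mathbb R^n$ has expected error $O((n/m)\ln(m/n))$ on separable distributions when $m\ge3n$ (Blumer et al. (1989)). This applies to e-SVM and supplies the remaining term.

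*Lower bound.* Suppose first that $\Lambda$ exceeds a sufficiently large absolute constant, and take $L=\lfloor\Lambda/8\rfloor$. Then $L\ge L_0$, $n\ge5L+3$ and $m\ge4^Ln$. Moreover,

$$32C_0L3^L\le e^\Lambda\le\log_2(1/\gamma).$$

The margin in Theorem 1 is therefore at least $\sqrt{\gamma/n}\ge\gamma$. That theorem gives $\mathrm{Err}(n,m,\gamma)=\Omega(n\Lambda/m)$.

For bounded $\Lambda$, we use the standard argument of Ehrenfeucht et al. (1989). Take an orthonormal basis of $\mathbb R^n$ with independent uniform labels. Give $n-1$ of its vectors probability $1/(2m)$ each, and give the remaining mass to the last vector. Every labeling has margin $1/\sqrt n\ge\gamma$.

Each rare point is absent from the sample with probability at least $1/2$. When it is absent, it is misclassified with probability at least $1/2$ over its label. Some fixed labeling therefore has expected error at least $(n-1)/(8m)=\Omega(n\Lambda/m)$. ■
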